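# Randomized Low-Rank Approximation in General Operator Norms by Reweighting the Generalized SVD

Claude

*Autonomous unpublished manuscript*

**Summary.** Randomized algorithms for the generalized singular value decomposition (GSVD) approximate an implicit matrix in norms given by inner products. We treat arbitrary known norms $X$ and $Y$ on the domain and range of an $m\times n$ matrix, and let the algorithm choose the inner products. With $N=m+n$, it uses $O(k\log N+\log^{11}N)$ products with the matrix and its transpose. With high probability, its error exceeds the best rank-$k$ error by a factor that depends only on the type 2 constants of $X$ and $Y^*$. For operators from $\ell_p$ to $\ell_q$ with $p\ge2\ge q$, an absolute constant factor is attained with $O(k\log N+\log^{12}N)$ products. The output has rank at most $16k$, and can be reduced to rank $k$ without further products. We also prove a converse for operators from $X$ to $X^*$: a polylogarithmic factor is attainable from $k\,\mathrm{polylog}(n)$ products if and only if the type 2 constant of $X$ is polylogarithmic. Arithmetic is exact, and only products with the matrix are counted.

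## 1 Introduction

In many applications a matrix $A$ discretizes an operator between function spaces, and each matrix-vector product (matvec) requires solving differential equations. A low-rank approximation of $A$ should be accurate in the norms of those spaces. Saibaba, Hart and van Bloemen Waanders [1] showed how to compute one when both spaces are Hilbert spaces. They encode the inner products by matrices $S$ and $T$ and compute a randomized $(S,T)$-GSVD [2].

The Hilbert assumption is a real restriction. The parameter in their subsurface flow example is a perturbation of a permeability field. A pointwise bound on such a perturbation is an $L^\infty$ constraint, and nonlinear problems often lead to $W^{1,p}$. In these norms there is no SVD. Replacing each norm by one fixed Euclidean norm guarantees, in general, only a factor $\sqrt{mn}$.

This paper asks for which norms a near-best approximation can be computed from about $k$ matvecs. We answer the question by treating the weights of the GSVD as unknowns that depend on $A$.

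**Previous work.** Subspace iteration and block Krylov methods give constant-factor spectral approximations from $O(k\log N)$ matvecs [3, 4]. Upper and lower bounds for Schatten norms appear in [5, 6, 7]. In particular, $k$ matvecs are necessary even for matrices of exact rank $k$ [7, Lemma 4.2]. These results all use fixed inner products.

Work on other induced norms mostly concerns the value of the norm. It includes nonlinear power methods [8, 9], polynomial-factor estimates [10], linear sketches [11] and semidefinite relaxations [12]. Good inner products are known to exist by theorems of Kwapień [13] and of Grothendieck and Krivine [14]. Tropp [15] computes Grothendieck factorizations of explicit matrices by eigenvalue optimization. Bhattiprolu, Lee and Naor [16] use factorization through Hilbert space to study quadratic maximization over convex bodies. They show that type 2 is central to its computational complexity, although it does not ensure tractability. We know of no earlier matvec bound of order $k\,\mathrm{polylog}(N)$ for near-best rank-$k$ approximation in general induced norms.

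**Contributions.** First, in Section 3, we give an algorithm that searches two convex families of weights. The families must satisfy a Gaussian moment condition. The algorithm competes with the pair of weights that minimizes the $(k+1)$st generalized singular value (Theorem 1). Its main component learns a useful weight from logarithmically many Gaussian samples, whatever the rank of their covariance. It combines Gaussian interpolation with matrix multiplicative weights [17], which we use in the manner of online state learning [18].

Second, in Section 4.3, we deduce error bounds in operator norms (Theorem 2). The factor is independent of the dimension when $X$ and $Y^*$ have bounded type 2 constants. It is an absolute constant for $\ell_p\to\ell_q$ with $p\ge2\ge q$, which includes the cut norm. The leading cost, $k\log N$, is the same as that of subspace iteration in the Hilbert case.

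Third, in Section 4.4, we prove a lower bound for operators from an arbitrary space $X$ to $X^*$, that is, for bilinear forms on $X$ (Theorem 3). For these operators, type 2 decides up to logarithmic factors whether matrix-free approximation is possible (Corollary 4).

## 2 Background and notation

### 2.1 Operator norms and the GSVD

Let $A\in\mathbb R^{m\times n}$, $N=m+n$ and $k\ge1$. A matvec is a product with $A$ or $A^\top$, and all other computation is free. The letters $C,c$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\sigma_i(M)$ is the $i$th largest singular value of $M$.

For normed spaces $X=(\mathbb R^n,\|\cdot\|_X)$ and $Y=(\mathbb R^m,\|\cdot\|_Y)$, put
$$e_k(A)=\min_{\operatorname{rank}L\le k}\|A-L\|_{X\to Y}.$$
The Gaussian type 2 and cotype 2 constants $\mathsf t(X)$ and $\mathsf c(X)$ are the least numbers such that
$$\mathsf c(X)^{-2}\sum_i\|x_i\|_X^2\le\mathbb E\Big\|\sum_i g_ix_i\Big\|_X^2\le\mathsf t(X)^2\sum_i\|x_i\|_X^2$$
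for all finite families $x_i$. Here the $g_i$ are independent standard Gaussians. By duality, $\mathsf c(Y)\le\mathsf t(Y^*)$.

For positive definite $T$ and $R$, let $M(T,R)=R^{-1/2}AT^{-1/2}$. Its singular values are the generalized singular values of the $(S,T)$-GSVD with $S=R^{-1}$. They do not increase when $T$ or $R$ increases in the Loewner order. If $x^\top Tx\le\|x\|_X^2$ and $y^\top Ry\le\|y\|_{Y^*}^2$ for all $x,y$, then every matrix $E$ satisfies
$$\|E\|_{X\to Y}\le\|R^{-1/2}ET^{-1/2}\|_2.\tag{1}$$

### 2.2 Families of weights

A *weight family* $\mathcal T$ is a compact convex set of positive semidefinite matrices that contains a positive definite matrix and is closed downward. The last condition means that $0\preceq T'\preceq T\in\mathcal T$ implies $T'\in\mathcal T$. Write $h_{\mathcal T}(W)=\max_{T\in\mathcal T}\operatorname{tr}(TW)$.

The family is *$(s,\tau)$-regular* if, for every $W\succeq0$ and independent $\xi_j\sim\mathcal N(0,W)$,
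$$\mathbb E\,h_{\mathcal T}\Big(\frac1s\sum_{j=1}^s\xi_j\xi_j^\top\Big)\le\tau^2h_{\mathcal T}(W).\tag{2}$$
Jensen's inequality gives $\tau\ge1$. Regularity is preserved by invertible congruences.

Fix an $(s,\tau_1)$-regular family $\mathcal T$ on $\mathbb R^n$ and an $(s,\tau_2)$-regular family $\mathcal R$ on $\mathbb R^m$. Our benchmark is
$$\sigma_*=\inf\{\sigma_{k+1}(M(T,R)):\ T\in\mathcal T,\ R\in\mathcal R\text{ positive definite}\}.$$
Let $T^\circ$ and $R^\circ$ maximize the determinant in their families. First-order optimality gives $\operatorname{tr}((T^\circ)^{-1}T)\le n$ on $\mathcal T$, and similarly on $\mathcal R$. Hence, for $T\in\mathcal T$ and $R\in\mathcal R$,
$$T\preceq NT^\circ,\qquad R\preceq NR^\circ,\qquad\sigma_{k+1}(M(T^\circ,R^\circ))\le N\sigma_*.\tag{3}$$

### 2.3 Results from the literature

**Fact 1** (subspace iteration [3, Theorem 9.2 and Corollary 10.9]). Let $r\ge4$ and $\nu\ge0$. Let $B$ be the orthogonal projection of $M$ onto the range of $(MM^\top)^\nu M\Omega$, where $\Omega$ is standard Gaussian with $2r$ columns. Computing $B$ takes $O(r(\nu+1))$ matvecs. With probability at least $1-6e^{-r}$,
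$$\|M-B\|_2^{2\nu+1}\le C\Big(\sigma_{r+1}(M)^{2\nu+1}+\Big[\frac1r\sum_{i>r}\sigma_i(M)^{4\nu+2}\Big]^{1/2}\Big).$$
If $2r>\min\{m,n\}$, we compute $B=M$ directly.

**Fact 2** (trace estimation [19]). The mean of $|z|^2$ over $l$ independent samples $z\sim\mathcal N(0,W)$ has relative error at most $\epsilon\le1/2$ as an estimate of $\operatorname{tr}W$, except with probability $2e^{-c\epsilon^2l}$.

**Fact 3** (matrix multiplicative weights [17]). Let $\Gamma_1,\dots,\Gamma_J$ be symmetric $n\times n$ matrices of norm at most one, with $J\ge\log(n+1)$. Put $\eta=\sqrt{\log(n+1)/J}$ and
$$W_i=\frac{\exp(\eta\sum_{l<i}\Gamma_l)}{1+\operatorname{tr}\exp(\eta\sum_{l<i}\Gamma_l)}.\tag{4}$$
Then $J^{-1}\sum_i\operatorname{tr}(\Gamma_i(\Sigma-W_i))\le2\eta$ whenever $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$. This is the usual regret bound in dimension $n+1$, applied to $\Gamma_i\oplus0$.

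**Fact 4** (Araki [20]). For $P,F\succeq0$ and $\nu\ge1$,
$$\det\big(I+(P^{1/2}FP^{1/2})^\nu\big)\le\det\big(I+P^{\nu/2}F^\nu P^{\nu/2}\big).$$

**Fact 5** (factorization [13, 14, 21]). For every $E$ there are $T,R\succeq0$ satisfying the hypotheses of (1) such that, for all $x,y$,
$$|y^\top Ex|\le\gamma\|E\|_{X\to Y}(x^\top Tx)^{1/2}(y^\top Ry)^{1/2},\qquad\gamma=C\,\mathsf t(X)\mathsf c(Y).$$
If $X=\ell_p^n$ and $Y=\ell_q^m$ with $p\ge2\ge q$, one may take $T,R$ diagonal and $\gamma$ equal to Grothendieck's constant.

**Fact 6** (Pisier's $K$-convexity bound [22]). If $\dim X=n$, then $\mathsf t(X)\le C\log(2n)\,\mathsf c(X^*)$.

**Fact 7** (Chevet–Gordon [23]). For $F\in\mathbb R^{n\times r}$ and standard Gaussian $G\in\mathbb R^{r\times r}$, $g\in\mathbb R^r$,
$$\mathbb E\|FGF^\top\|_{X\to X^*}\le2\|F\|_{\ell_2\to X^*}\,\mathbb E\|Fg\|_{X^*}.$$

## 3 Algorithms

### 3.1 Outline

Fix weights $T,R$, a threshold $\theta>0$ and an even integer $\nu\ge2$. Write $M=M(T,R)$ and $\sigma_i=\sigma_i(M)$. With $w(\lambda)=\lambda^{2\nu}/(\theta^{2\nu}+\lambda^{2\nu})$, define
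$$\Sigma_x=w\big((M^\top M)^{1/2}\big),\qquad\Sigma_y=w\big((MM^\top)^{1/2}\big),$$
$$d=\sum_iw(\sigma_i),\qquad\Psi=\sum_i\log\big(1+(\sigma_i/\theta)^{2\nu}\big).$$
The matrices $\Sigma_x,\Sigma_y$ are smoothed projectors onto the singular vectors above $\theta$. Their common trace $d$ is a smoothed count of those vectors, and $\Psi$ will serve as a potential.

While $d$ is much larger than $k$, we sample from $\mathcal N(0,\Sigma_x)$ and $\mathcal N(0,\Sigma_y)$ and add weight in the directions that the samples reveal. Once $d=O(k)$, we lower the threshold. Between these rounds we maintain
$$\sum_i\min\{1,(\sigma_i/\theta)^{2\nu}\}\le K:=8(k+1).\tag{5}$$

Condition (5) remains true when $\nu$ increases. For $r\ge K$ it gives $\sigma_{r+1}\le\theta$ and $\sum_{i>r}(\sigma_i/\theta)^{4\nu+2}\le r$. Thus, with probability at least $1-6e^{-r}$, Fact 1 produces $B$ with
$$\|M-B\|_2\le C_0\theta,\tag{6}$$
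where $C_0\ge1$ is absolute. A *refresh* computes this $B$ with $r=K+\lceil C\log N\rceil$ and stores $\widehat A=R^{1/2}BT^{1/2}$.

### 3.2 Sampling with a preconditioner

The stored approximation serves as a preconditioner, as in [24]. It makes the cost of a sample independent of $k$ and of $\|M\|_2$.

**Lemma 1.** Let $\nu\le2+\log_2N$ be even, and suppose that $B$ is known with $\|M-B\|_2\le\rho\theta$, where $\rho\ge1$. With $O(\rho^4\nu\log^2N)$ matvecs per sample, one can sample from $\mathcal N(0,\widetilde\Sigma_x)$, where $\widetilde\Sigma_x$ is within $10^{-3}$ of $\Sigma_x$ in nuclear norm. The same holds for $\Sigma_y$.

*Proof.* Let $G=(I+M^\top M/\theta^2)^{-1}$. Then $\Sigma_x=f(G)^2$, where
$$f(z)=(1-z)^{\nu/2}\big(z^\nu+(1-z)^\nu\big)^{-1/2}.$$

*Step 1. Approximating $f$.* Let $z\in\mathbb C$ lie within distance $1/(8\nu)$ of $[0,1]$. If one of $|z|,|1-z|$ is at least twice the other, then $z^\nu+(1-z)^\nu\ne0$ and $|f(z)|^2\le4/3$. Otherwise both moduli are at least $1/3$, so both arguments are smaller than $\pi/(4\nu)$ in absolute value. Then $z^\nu/(1-z)^\nu$ has positive real part, and $|f(z)|\le1$.

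Hence $f$ is analytic and bounded by $2$ on a Bernstein ellipse of parameter $1+c/\nu$. By [25, Theorem 8.2], a polynomial $\pi$ of degree $b=O(\nu\log N)$ approximates $f$ on $[0,1]$ within $10^{-4}/N$.

*Step 2. Approximating $G$.* Put $\kappa=2+2\rho^2$ and $P=\kappa(I+B^\top B/\theta^2)$. The triangle inequality gives $\kappa^{-2}P\preceq G^{-1}\preceq P$. Therefore the symmetric matrix
$$\widetilde G=\sum_{i<l}(I-P^{-1}G^{-1})^iP^{-1}$$
satisfies $(1-(1-\kappa^{-2})^l)G\preceq\widetilde G\preceq G$. Applying it takes $O(l)$ matvecs.

Markov's polynomial inequality bounds $|\pi'|$ by $4b^2$ on $[0,1]$. Consequently $\|\pi(\widetilde G)-\pi(G)\|_F\le4b^2\|\widetilde G-G\|_F$. This is at most $10^{-4}/N$ for some $l=O(\rho^4\log N)$.

Return $\pi(\widetilde G)g$ for a standard Gaussian vector $g$. Its covariance is within $10^{-3}/N$ of $\Sigma_x$ in spectral norm, which proves the claim. For $\Sigma_y$, transpose $M$ and $B$. ∎

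### 3.3 Learning a weight from samples

Let $\mathcal H$ be an $(s,\tau)$-regular family on $\mathbb R^n$. For $Z\in\mathbb R^{n\times s}$, define
$$\varphi(Z)=\frac1s\min_{V\in\mathbb R^{n\times s}}\Big(\|Z-V\|_F^2+\tau^{-2}h_{\mathcal H}(VV^\top)\Big).$$
This is a Moreau envelope of a convex function. Its gradient is therefore Lipschitz, and $0\preceq\nabla^2\varphi\preceq(2/s)I$ almost everywhere. Let $\nabla^2_j\varphi$ be the diagonal block of the Hessian that belongs to column $j$.

> **Algorithm 1. Learning a weight.**
>
> *Input:* $\mathcal H$ and a sampler for $\mathcal N(0,\Sigma)$. Set $J=\lceil4\cdot10^6\log(n+1)\rceil$.
>
> For $i=1,\dots,J$:
> 1. Form $W_i$ by (4).
> 2. Let $H_i$ maximize $\operatorname{tr}(HW_i)$ over $H\in\mathcal H$ with $H\preceq I$.
> 3. Draw $Z$ and $\Xi$, each with $s$ independent columns, from $\mathcal N(0,\Sigma)$ and $\mathcal N(0,W_i)$ respectively. Draw $u$ uniformly from $(0,1)$.
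> 4. Set $G_i=\frac12\sum_{j=1}^s\nabla_j^2\varphi(\sqrt u\,Z+\sqrt{1-u}\,\Xi)$ and $\Gamma_i=G_i-H_i$.
>
> *Output:* $H=J^{-1}\sum_iH_i$.

Since $W_i\succ0$, the point in line 4 has a density, so the Hessian exists there almost surely. Also $0\preceq G_i\preceq I$, which gives $\|\Gamma_i\|_2\le1$.

### 3.4 Reweighting

Set $c_0=2^{-11}$ and $\mu=1+1/c_0$. The next algorithm adds learned weights while discounting those it added earlier. The discount keeps the total within a fixed multiple of the family.

> **Algorithm 2. One round of reweighting.**
>
> *Input:* positive definite $T_0\in\mathcal T$ and $R_0\in\mathcal R$, a threshold $\vartheta$, a power $\nu$, and $\widehat A$.
>
> For $t=0,\dots,\lceil C\nu\log^2N\rceil$:
> 1. Set up the samplers of Lemma 1 for $M(T_t,R_t)$ and threshold $\vartheta$, with $B=R_t^{-1/2}\widehat AT_t^{-1/2}$.
> 2. Estimate $\operatorname{tr}\widetilde\Sigma_x$ by $\hat d$ from $O(\log N)$ samples. If $\hat d\le3(k+1)$, return $(T_t/\mu,R_t/\mu)$.
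> 3. Run Algorithm 1 on $T_t^{-1/2}\mathcal TT_t^{-1/2}$ and $\widetilde\Sigma_x/(2\hat d)$ to get $H_x$. Run it on $R_t^{-1/2}\mathcal RR_t^{-1/2}$ and $\widetilde\Sigma_y/(2\hat d)$ to get $H_y$.
> 4. Set
> $$T_{t+1}=T_t+\nu^{-1}\big(T_t^{1/2}H_xT_t^{1/2}-c_0(T_t-T_0)\big),$$
> and define $R_{t+1}$ from $H_y$ in the same way.
>
> If the loop ends, report failure.

Convexity and induction give $T_t-T_0\in c_0^{-1}\mathcal T$. Therefore
$$T_t\succeq T_0,\qquad T_t/\mu\in\mathcal T,\tag{7}$$
and likewise for $R_t$.

The full algorithm uses the parameters
$$j_0=\lceil\log_2(C_1N^3)\rceil,\qquad\nu_j=2\Big\lceil\frac{\log_2N}{4j}\Big\rceil,\qquad j_1=\Big\lceil\frac{\log j_0}{\log(2\mu)}\Big\rceil,\qquad\rho=C_0\mu(2\mu)^{j_1}.$$
The absolute constant $C_1\ge1$ is fixed in the proof of Theorem 1. Note that $\rho=O(\log N)$ and $N^{1/(2\nu_j)}\le2^j$.

> **Algorithm 3. Reweighted randomized GSVD.**
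> 1. Set $(T,R)=(T^\circ,R^\circ)$ and $M=M(T,R)$. Compute $B$ by Fact 1 with $\nu=0$ and $r=K+\lceil C\log N\rceil$.
> 2. Use $O(\log N)$ Gaussian matvecs to estimate a number $\phi\in[\|M-B\|_F,2\|M-B\|_F]$. Set $\theta=N(\sigma_{k+1}(B)+\phi)$. If $\theta=0$, return $T$, $R$ and $R^{1/2}BT^{1/2}$.
> 3. For $j=j_0,j_0-1,\dots,1$:
>    - If $j_1$ divides $j_0-j$, refresh with power $\nu_j$.
>    - Run Algorithm 2 from $(T,R)$ with threshold $\theta/(2\mu)$ and power $\nu_j$.
>    - If it returns weights, adopt them and halve $\theta$. Otherwise change nothing.
> 4. Refresh with power $\nu_1$, and truncate the SVD of $B$ to rank $K$ to get $B_K$. Return $T$, $R$ and $\widehat A=R^{1/2}B_KT^{1/2}$.

The SVD of $B_K$ gives the $(R^{-1},T)$-GSVD of the output.

### 3.5 Computational cost

Round $j$ has $O(\nu_j\log^2N)$ steps. Each step draws $O(s\log N)$ samples, and each sample costs $O(\nu_j\log^6N)$ matvecs. Since $\sum_j\nu_j^2=O(\log^2N)$, sampling costs $O(s\log^{11}N)$ in total.

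A refresh in round $j$ costs $O((k+\log N)\nu_j)$ matvecs. The refresh indices are $j_1$ apart, so the sum of their powers is at most
$$2j_0+\log_2N\Big(1+\frac{1+\log j_0}{j_1}\Big)=O(\log N).$$
Including lines 1, 2 and 4, every run uses
$$O(k\log N+s\log^{11}N)\tag{8}$$
matvecs.

## 4 Analysis

We first show that a large count $d$ forces the existence of a useful weight, and that adding a useful weight lowers $\Psi$. We then show that Algorithm 1 finds one. For $H\succeq0$, write $D(H)=H(I+H)^{-1}$. Then
$$z^\top D(H)z=\min_v\big(|z-v|^2+v^\top Hv\big),\tag{9}$$
and the minimum is attained at $v=(I+H)^{-1}z$.

### 4.1 Deterministic analysis

**Lemma 2.** Suppose that $\sigma_*>0$ and $\theta\ge N^{1/(2\nu)}\tau_1\tau_2\sigma_*$. Choose positive definite $T_*\in\mathcal T$ and $R_*\in\mathcal R$ with $\sigma_{k+1}(M(T_*,R_*))\le1.2\,\sigma_*$. For any positive definite $T,R$, put
$$D_x=D(\tau_1^{-2}T^{-1/2}T_*T^{-1/2}),\qquad D_y=D(\tau_2^{-2}R^{-1/2}R_*R^{-1/2}).$$
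Then
$$\operatorname{tr}(D_x\Sigma_x)+\operatorname{tr}(D_y\Sigma_y)\ge(d-k-1)/16.$$

*Proof.* Let $\lambda_0=\tau_1\tau_2\sigma_*$, $J_x=I-D_x$ and $J_y=I-D_y$.

*Step 1. A matrix with few large singular values.* Since $a/(1+a)^2\le1/4$ for $a\ge0$, we have $\|T_*^{1/2}T^{-1/2}J_x\|_2\le\tau_1/2$. The same bound holds on the other side with $\tau_2$. Writing $A=R_*^{1/2}M(T_*,R_*)T_*^{1/2}$ gives
$$\sigma_{k+1}(J_yMJ_x)\le0.3\,\lambda_0.\tag{10}$$

*Step 2. Counting at one level.* Fix $\lambda\ge\lambda_0$. Let $P_x$ and $P_y$ project onto the right and left singular vectors of $M$ with singular value above $\lambda$. Let $r(\lambda)$ be their rank.

Consider the compression of $D_x$ to the range of $P_x$. Its eigenvectors with eigenvalue at most $1/16$ span a subspace $U_x$ of codimension at most $16\operatorname{tr}(D_xP_x)$ in that range. As $D_x^2\preceq D_x$, we have $|D_xx|\le|x|/4$ on $U_x$. Define $U_y$ in the same way.

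The vectors $x\in U_x$ for which $y=MP_xJ_xx$ lies in $U_y$ form a subspace of dimension at least
$$r(\lambda)-16\operatorname{tr}(D_xP_x)-16\operatorname{tr}(D_yP_y).$$
On this subspace, $|y|\ge\frac34\lambda|x|$ and $|J_yy|\ge\frac34|y|$. Also,
$$|J_yM(I-P_x)J_xx|=|J_yM(I-P_x)D_xx|\le\tfrac14\lambda|x|.$$
Hence $|J_yMJ_xx|\ge\frac5{16}\lambda|x|$. Since $5/16>0.3$, inequality (10) limits the dimension to $k$. Thus
$$\operatorname{tr}(D_xP_x)+\operatorname{tr}(D_yP_y)\ge(r(\lambda)-k)/16.$$

*Step 3. Integrating over levels.* We have $\Sigma_x=\int_0^\infty P_x\,dw(\lambda)$, and similarly for $\Sigma_y$. Integrate Step 2 over $\lambda\ge\lambda_0$. The measure $dw$ has total mass one, and the omitted levels contribute at most $Nw(\lambda_0)\le1$ to $d=\int r\,dw$. This gives the claim. ∎

**Lemma 3.** If $0\preceq H_x\preceq I$ and $0\preceq H_y\preceq I$, then line 4 of Algorithm 2 gives
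$$\Psi_{t+1}\le\Psi_t-\tfrac14\big(\operatorname{tr}(H_x\Sigma_x)+\operatorname{tr}(H_y\Sigma_y)\big)+3c_0d.$$
All quantities use the threshold $\vartheta$, and $\Sigma_x,\Sigma_y,d$ refer to step $t$.

*Proof.* Let $T'=T_t^{1/2}(I+H_x/\nu)T_t^{1/2}$, and define $R'$ similarly. Put $F=M^\top M/\vartheta^2$ and $P=(I+H_x/\nu)^{-1}$. Then $P^\nu\preceq(I+H_x)^{-1}\preceq I-H_x/2$. Fact 4 and the concavity of $\log\det$ give
$$\Psi(T',R_t)\le\log\det(I+F^{\nu/2}P^\nu F^{\nu/2})\le\Psi_t-\tfrac12\operatorname{tr}(H_x\Sigma_x).$$
The analogous bound holds for $\Psi(T_t,R')$. By monotonicity, $\Psi(T',R')$ is at most the average of the two bounds.

Next, $T_{t+1}\succeq(1-c_0/\nu)T'$ and $R_{t+1}\succeq(1-c_0/\nu)R'$. So passing from $(T',R')$ to $(T_{t+1},R_{t+1})$ multiplies each $a_i=(\sigma_i/\vartheta)^{2\nu}$ by at most $(1-c_0)^{-2}\le1+3c_0$. This increases $\Psi$ by at most $3c_0\sum_ia_i/(1+a_i)$. The sum is evaluated at $(T',R')$, where it is at most $d$. ∎

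### 4.2 Probabilistic analysis

**Lemma 4.** If $\operatorname{tr}\Sigma\le1$, the output of Algorithm 1 satisfies $H\in\mathcal H$, $H\preceq I$ and
$$\mathbb E\operatorname{tr}(H\Sigma)\ge\max_{H_*\in\mathcal H}\operatorname{tr}\big(D(H_*/\tau^2)\Sigma\big)-10^{-3}.$$

*Proof.* The first two properties follow from convexity. Let $\psi(W)=\mathbb E\varphi(\Xi)$, where $\Xi$ has independent $\mathcal N(0,W)$ columns.

*Step 1. Two bounds on $\psi$.* For $H_*\in\mathcal H$ we have $h_{\mathcal H}(VV^\top)\ge\operatorname{tr}(V^\top H_*V)$. By (9),
$$\psi(\Sigma)\ge\operatorname{tr}\big(D(H_*/\tau^2)\Sigma\big).\tag{11}$$
For an upper bound, take $V=L\Xi$ in the definition of $\varphi$, with $L$ a fixed matrix. Regularity (2), applied to $LWL^\top$, gives
$$\psi(W)\le\inf_L\max_{H\in\mathcal H}\Big(\operatorname{tr}\big((I-L)W(I-L)^\top\big)+\operatorname{tr}(HLWL^\top)\Big).$$
The expression is convex in $L$ and affine in $H$, and $\mathcal H$ is compact. By the minimax theorem and (9), the right side equals $\max_{H\in\mathcal H}\operatorname{tr}(D(H)W)$. Now $D(H)\preceq I$, and $D(H)\in\mathcal H$ because $D(H)\preceq H$. The choice of $H_i$ therefore gives
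$$\psi(W_i)\le\operatorname{tr}(H_iW_i).\tag{12}$$

*Step 2. Gaussian interpolation.* Condition on the iterations before $i$, and put $Z_u=\sqrt u\,Z+\sqrt{1-u}\,\Xi$. For $0<u<1$, Gaussian integration by parts gives
$$\frac{d}{du}\mathbb E\varphi(Z_u)=\frac12\sum_j\mathbb E\operatorname{tr}\big(\nabla_j^2\varphi(Z_u)(\Sigma-W_i)\big).$$
The usual formula for smooth functions extends to $\varphi$ by mollification, because its Hessian is bounded and $Z_u$ has a density. Integrating over $u$ gives
$$\mathbb E\operatorname{tr}\big(G_i(\Sigma-W_i)\big)=\psi(\Sigma)-\psi(W_i).$$
Together with (12), this yields
$$\mathbb E\operatorname{tr}\big(\Gamma_i(\Sigma-W_i)\big)\ge\psi(\Sigma)-\operatorname{tr}(H_i\Sigma).$$

*Step 3. Regret.* Take full expectations and average over $i$. By Fact 3, the left side averages to at most $2\eta\le10^{-3}$. Now apply (11). ∎

**Theorem 1** (Near-optimal weights). Let $\mathcal T$ and $\mathcal R$ be $(s,\tau_1)$- and $(s,\tau_2)$-regular weight families, and let $k\ge1$. Algorithm 3 uses $O(k\log N+s\log^{11}N)$ matvecs. With probability at least $1-1/N$, it returns positive definite $T\in\mathcal T$ and $R\in\mathcal R$, and a matrix $\widehat A$ of rank at most $16k$, such that
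$$\|R^{-1/2}(A-\widehat A)T^{-1/2}\|_2\le C\tau_1\tau_2\,\sigma_*.$$

*Proof.* The cost is (8). The algorithm makes $O(\log^4N)$ uses of Facts 1 and 2, the latter with $\epsilon=0.1$. Choose the constants so that the probability that any of them is inaccurate is at most $1/(2N)$. We argue up to the first inaccurate use. Put $\bar\tau=\tau_1\tau_2$.

*Step 1. Initialization.* Let $M^\circ=M(T^\circ,R^\circ)$. Fact 1 gives $\|M^\circ-B\|_F\le CN\sigma_{k+1}(M^\circ)$. By Weyl's inequality and (3), for a suitable absolute $C_1$,
$$N\sigma_{k+1}(M^\circ)\le\theta\le C_1N^3\sigma_*\le2^{j_0}\sigma_*.$$
If $\theta=0$, then $B=M^\circ$ has rank at most $k$, and we are done. Otherwise $\sigma_*>0$, and (5) holds for every $\nu\ge2$.

*Step 2. The samplers are accurate and (5) is maintained.* At a refresh, (5) gives (6). Until the next refresh, (7) shows that all weights are at least $\mu^{-j_1}$ times their values at the refresh. All thresholds passed to Algorithm 2 are at least $2^{-j_1}/\mu$ times the value of $\theta$ at the refresh. So Lemma 1 applies with the chosen $\rho$.

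If Algorithm 2 stops, the accuracy of $\hat d$ gives $d\le4(k+1)$. Since $\min\{1,a\}\le2a/(1+a)$, condition (5) holds for $(T_t,R_t)$ at threshold $\theta/(2\mu)$. Dividing both weights by $\mu$ multiplies the singular values by $\mu$. Thus (5) holds for the returned weights at threshold $\theta/2$. It also survives a failed round and the increase from $\nu_j$ to $\nu_{j-1}$.

*Step 3. Expected descent.* Suppose that round $j$ has threshold $\vartheta\ge2^j\bar\tau\sigma_*$, so that Lemma 2 applies. At a step that does not stop, we have $d\ge2(k+1)\ge4$ and $2\hat d\le3d$. Both covariances given to Algorithm 1 have trace at most one. Lemmas 1 and 4 therefore give, conditionally on the past,
$$\mathbb E\operatorname{tr}(H_x\Sigma_x)\ge\operatorname{tr}(D_x\Sigma_x)-10^{-3}(2+3d),\tag{13}$$
and likewise for $H_y$. By Lemma 2, the two expectations sum to at least
$$d/32-10^{-3}(4+6d)\ge d/64.$$
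Since $3c_0\le1/512$, Lemma 3 yields
$$\mathbb E\Psi_{t+1}\le\Psi_t-d/512.\tag{14}$$

*Step 4. The round succeeds.* By (3) and (7), all weights encountered satisfy $\mu^{-j_0}T^\circ\preceq T_t\preceq\mu NT^\circ$, and similarly for $R_t$. Hence
$$\underline\sigma_i\le\sigma_i\le\mu^{j_0+1}N\underline\sigma_i,\qquad\text{where }\underline\sigma_i=\sigma_i(M^\circ)/(\mu N).$$
Let $\Delta_t\ge0$ be $\Psi_t$ minus the value of the potential at the numbers $\underline\sigma_i$. The convexity of $u\mapsto\log(1+e^u)$ gives
$$\Delta_t\le\Lambda d,\qquad\Lambda=2\nu_j\log(\mu^{j_0+1}N)=O(\nu_j\log N).$$
At a step that does not stop, it follows that $\Delta_t+1\le(\Lambda+1)d$.

Let $\chi_t$ indicate that the first $t$ trace estimates of the round were accurate and that none of them stopped it. By (14),
$$\mathbb E[\chi_{t+1}(\Delta_{t+1}+1)]\le\Big(1-\frac1{512(\Lambda+1)}\Big)\mathbb E[\chi_t(\Delta_t+1)].$$
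Also $\Delta_0\le\Lambda N$. Therefore, after $C\nu_j\log^2N$ steps, $\mathbb P(\chi_t=1)\le1/(2Nj_0)$. A union bound over rounds costs a further $1/(2N)$ in probability. Outside these events, every round with $\vartheta\ge2^j\bar\tau\sigma_*$ succeeds.

*Step 5. The final error.* We claim that $\theta\le2^{j+2}\mu\bar\tau\sigma_*$ before round $j$. This holds for $j=j_0$ by Step 1. If $\theta/(2\mu)\ge2^j\bar\tau\sigma_*$, the round halves $\theta$. Otherwise $\theta$ is already below $2^{j+1}\mu\bar\tau\sigma_*$. The claim follows by induction, and at the end $\theta\le4\mu\bar\tau\sigma_*$.

Condition (5) gives $\sigma_{K+1}(M)\le\theta$. By (6),
$$\|M-B_K\|_2\le2\|M-B\|_2+\sigma_{K+1}(M)\le(2C_0+1)\theta.$$
Since $K\le16k$, the theorem follows. ∎

### 4.3 Error in operator norms

**Theorem 2.** Let $k\ge1$. With probability at least $1-1/N$, Algorithm 3 returns $\widehat A$ of rank at most $16k$ with $\|A-\widehat A\|_{X\to Y}\le\alpha\,e_k(A)$ in each of the following settings.

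1. For arbitrary known norms, $\alpha=C\,\mathsf t(X)^2\mathsf t(Y^*)^2$, using $O(k\log N+\log^{11}N)$ matvecs.
2. For $X=\ell_p^n$ and $Y=\ell_q^m$ with $1\le q\le2\le p\le\infty$, $\alpha=C$, using $O(k\log N+\log^{12}N)$ matvecs.

In both settings, $\widehat A$ determines a matrix of rank at most $k$ with error at most $(2\alpha+1)e_k(A)$, without further matvecs.

*Proof.* *Step 1. General norms.* Let
$$\mathcal T=\{T\succeq0:\ x^\top Tx\le\|x\|_X^2\text{ for all }x\},$$
and define $\mathcal R$ from $Y^*$ in the same way. We show that $\mathcal T$ is $(1,\mathsf t(X))$-regular.

Suppose that $W\succeq0$ and $h_{\mathcal T}(W)\le1$. Let $\mathcal K$ be the closed convex set of symmetric matrices dominated by an element of $\operatorname{conv}\{xx^\top:\|x\|_X\le1\}$. If $W\notin\mathcal K$, some $T$ separates $W$ from $\mathcal K$. This $T$ must be positive semidefinite. After normalization it satisfies $T\in\mathcal T$ and $\operatorname{tr}(TW)>1$, a contradiction.

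Thus $W\preceq\sum_ix_ix_i^\top$ with $\sum_i\|x_i\|_X^2\le1$. For $\xi\sim\mathcal N(0,W)$, Jensen's inequality gives
$$\mathbb E\,h_{\mathcal T}(\xi\xi^\top)\le\mathbb E\|\xi\|_X^2\le\mathbb E\Big\|\sum_ig_ix_i\Big\|_X^2\le\mathsf t(X)^2.$$
By homogeneity, this is (2). Likewise $\mathcal R$ is $(1,\mathsf t(Y^*))$-regular.

*Step 2. The $\ell_p$ norms.* Let $\mathcal T$ consist of the matrices $0\preceq T\preceq\operatorname{diag}(u)$, where $u\ge0$ ranges over the unit ball of the dual of $\ell_{p/2}$. Define $\mathcal R$ from $Y^*$ in the same way. Hölder's inequality gives the hypotheses of (1), and $h_{\mathcal T}(W)=\|\operatorname{diag}W\|_{p/2}$.

Take $s=\lceil\log N\rceil$. The diagonal entries of the sample covariance in (2) are $W_{ii}\zeta_i/s$, where each $\zeta_i$ is chi-squared with $s$ degrees of freedom. Since $\mathbb Ee^{\zeta_i/4}=2^{s/2}$,
$$\mathbb E\max_i\zeta_i/s\le(4/s)\log(N2^{s/2})\le6.$$
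So both families are $(s,\sqrt6)$-regular.

*Step 3. The error.* Apply Fact 5 to $E=A-L$, where $L$ attains $e_k(A)$. Mix the resulting weights with arbitrarily small multiples of $T^\circ$ and $R^\circ$ to make them definite. This gives $\sigma_*\le\gamma\,e_k(A)$. Theorem 1, inequality (1) and $\mathsf c(Y)\le\mathsf t(Y^*)$ now prove both bounds.

Finally, let $\widehat A_k$ be a best rank-$k$ approximation of the known matrix $\widehat A$ in the norm $X\to Y$. Then
$$\|A-\widehat A_k\|\le\|A-\widehat A\|+\|\widehat A-L\|\le2\|A-\widehat A\|+e_k(A).\qquad∎$$

Subspaces of $L^p$ with $2\le p<\infty$ have type 2 constant $O(\sqrt p)$, and type passes to quotients. Part 1 therefore gives a mesh-independent factor for finite element spaces normed by $W^{1,p}$ on the domain and $W^{1,q}$ on the range, where $1<q\le2\le p<\infty$. Part 2 with $p=\infty$ and $q=1$ covers the cut norm, which is equivalent to that operator norm within a factor of four [12].

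In part 2, Algorithm 1 can be replaced by a simpler step. The matrices $T^\circ,R^\circ$ are diagonal, and $T_*,R_*$ may be taken diagonal. Estimate the diagonal of $\widetilde\Sigma_x$ to relative accuracy $10^{-3}$ from $O(\log N)$ samples. Then maximize the estimated value of $\operatorname{tr}(H\widetilde\Sigma_x)$ over diagonal $H\preceq I$ in $T_t^{-1/2}\mathcal TT_t^{-1/2}$, and do the same on the other side. All weights stay diagonal and $D_x$ is feasible, so (13) holds whenever these estimates are accurate. The rank-$16k$ approximation then requires only matrix factorizations and explicit convex programs.

### 4.4 A lower bound

The next result applies to every adaptive randomized algorithm, with no restriction on the rank of its output.

**Theorem 3.** Let $X$ be an $n$-dimensional normed space, and let $k,Q\ge1$. Suppose that an algorithm uses at most $Q$ matvecs and, for every $A$, returns $\widehat A$ with $\|A-\widehat A\|_{X\to X^*}\le\alpha\,e_k(A)$ with probability at least $3/4$. Then
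$$1+\alpha\ge\frac{c\,\mathsf t(X)}{\sqrt Q\,\log^2(2n)}.$$

*Proof.* The first step is a standard dyadic argument of the kind used for weak cotype [26]. The last step is an information bound for a planted matrix, in the spirit of [11, 27].

*Step 1. A system of vectors in $X^*$.* Choose a linear map $U$ from a Euclidean space into $X^*$ such that
$$\mathbb E\|Ug\|_{X^*}^2=1,\qquad\sum_l\|U\mathbf e_l\|_{X^*}^2\ge\mathsf c(X^*)^2/4.$$
Build an orthonormal basis $v_1,v_2,\dots$ of $(\ker U)^\perp$ by letting $v_j$ maximize $b_j=\|Uv_j\|_{X^*}$ orthogonally to its predecessors. The $b_j$ are nonincreasing, and $U$ has norm $b_j$ on the span of $v_j,v_{j+1},\dots$.

Let $P_i$ project onto the span of the $v_j$ with $2^i\le j<2^{i+1}$. Then $\sum_l\|UP_i\mathbf e_l\|_{X^*}^2\le2^ib_{2^i}^2$. Put $\omega=\max_i2^{i/2}b_{2^i}$. Minkowski's inequality gives $\mathsf c(X^*)/2\le(1+\log_2n)\,\omega$. By Fact 6,
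$$\omega\ge c\,\mathsf t(X)/\log^2(2n).\tag{15}$$

If the maximum occurs at $i=0$, then $\omega=b_1\le1$, and the theorem follows from (15). Otherwise it occurs at $2^i=2r$ for an integer $r\ge1$. Let $F$ have the $r$ columns $Uv_j/b_{2r}$ with $r<j\le2r$. Each column has norm at least one in $X^*$, and
$$\|F\|_{\ell_2\to X^*}\le b_r/b_{2r}\le\sqrt2,\qquad\mathbb E\|Fg\|_{X^*}\le1/b_{2r}=\sqrt{2r}/\omega.$$

*Step 2. Two distributions.* Let $G$ be an $r\times r$ standard Gaussian matrix, and let $a,b$ be independent uniform indices. With $\lambda=0.2\sqrt{r/Q}$, put
$$A_0=FGF^\top,\qquad A_1=F(G+\lambda\mathbf e_a\mathbf e_b^\top)F^\top.$$
By Fact 7 and Markov's inequality, $\|A_0\|\le\beta:=40\sqrt r/\omega$ with probability at least $0.9$. On this event, $e_k(A_0)$ and $e_k(A_1)$ are both at most $\beta$, and $\|A_1\|\ge\lambda-\beta$.

So on input $A_0$, the output satisfies $\|\widehat A\|\le(1+\alpha)\beta$ with probability at least $0.65$. On input $A_1$, it satisfies $\|\widehat A\|\ge\lambda-(1+\alpha)\beta$ with probability at least $0.65$.

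*Step 3. The transcripts are close.* Give the algorithm matvecs with the inner $r\times r$ matrix, which can only help it, and fix its random seed. Let $P$ and $P'$ project onto the spans of its left and right queries. The transcript is equivalent to a sequence of adaptively chosen orthonormal linear measurements of the inner matrix. They span the range of the orthogonal projection $Z\mapsto PZ+(I-P)ZP'$.

For fixed $a,b$, the chain rule bounds the relative entropy of the null transcript with respect to the planted one by
$$\tfrac12\lambda^2\,\mathbb E_0\big(|P\mathbf e_a|^2+|P'\mathbf e_b|^2\big).$$
Under the null law, $P$ and $P'$ do not depend on $a,b$, and their ranks sum to at most $Q$. The average over $a,b$ is therefore at most $\lambda^2Q/(2r)=0.02$. By convexity and Pinsker's inequality, the two transcripts are within $0.1$ in total variation.

If $\lambda>2(1+\alpha)\beta$, the two events in Step 2 are disjoint, which forces a total variation distance of at least $0.3$. Hence $1+\alpha\ge\lambda/(2\beta)=\omega/(400\sqrt Q)$. Now apply (15). ∎

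**Corollary 4** (Characterization). Let $X_n$ be $n$-dimensional normed spaces, $n\ge2$. For operators from $X_n$ to $X_n^*$, with success probability $3/4$, the following are equivalent.

1. $\mathsf t(X_n)\le\mathrm{polylog}(n)$.
2. For every $k\ge1$, a matrix of rank at most $k$ with error at most $\mathrm{polylog}(n)\,e_k(A)$ can be computed from $k\,\mathrm{polylog}(n)$ matvecs.
3. A matrix of any rank with error at most $\mathrm{polylog}(n)\,e_1(A)$ can be computed from $\mathrm{polylog}(n)$ matvecs.

The equivalence also holds with $n^{o(1)}$ in place of every $\mathrm{polylog}(n)$.

*Proof.* Theorem 2 shows that 1 implies 2. Taking $k=1$ shows that 2 implies 3. Theorem 3 shows that 3 implies 1. ∎

## 5 Conclusions and Future Directions

The randomized GSVD extends beyond Hilbert spaces once its weights are allowed to depend on the matrix. When $X$ and $Y^*$ have bounded type 2 constants, near-best approximation costs only an additive polylogarithmic number of matvecs beyond the $O(k\log N)$ of subspace iteration. For bilinear forms, a polylogarithmic type 2 constant is both necessary and sufficient for a polylogarithmic factor at a cost of $k\,\mathrm{polylog}(n)$ matvecs.

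These are results on matvec complexity. The constants and the exponent of the additive term are large, and we report no numerical experiments. Unlike the algorithms of [1], ours factors the weights. We do not claim that Algorithm 1 for a general norm, or the final reduction to rank $k$, runs in polynomial time.

Several questions remain. For bilinear forms, the upper bound grows like $\mathsf t(X)^4$ and the lower bound like $\mathsf t(X)$. For unrelated spaces $X$ and $Y$, we have a sufficient condition but no characterization. It would also be useful to develop a practical version of the diagonal algorithm for sensitivity analysis with pointwise bounds on the parameters.
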